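\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pmin}{p^{\min}}
\newcommand{\pmax}{p^{\max}}

\title{Lower bounds for approximating standard multi-quadratic programming over many simplices of fixed dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study \emph{standard multi-quadratic programming} (StMQP) over a product of $d$ simplices, each with a fixed number $n\geq2$ of vertices, as $d$ grows. For a fixed relative error, the polyhedral cones of Ling, He and Qi use $d^{(1+o(1))(n-1)d}$ inequalities. We prove that the smallest linear inner approximation of the copositive tensor cone with this error has size $d^{(1/2+o(1))(n-1)d}$, even when auxiliary variables are allowed. Semidefinite inner approximations need size $d^{\Omega(d)}$. Under the gap exponential time hypothesis, every algorithm needs time $d^{\Omega(d)}$. Under that hypothesis the problem therefore has complexity $N^{\Theta(\log\log N)}$ in the number $N$ of tensor entries, and it has no \emph{polynomial time approximation scheme} (PTAS) when $d$ is part of the input.
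\end{abstract}

\section{Introduction}\label{Sec1}

Let $\Delta_n=\{z\in\R^n_+\mid z_1+\cdots+z_n=1\}$. The \emph{standard multi-quadratic programming} (StMQP) problem is
\begin{equation}\label{StMQP}
\begin{array}{rl}
\pmin=\min & p(x):=\displaystyle\sum_{i_1,j_1=1}^n\cdots\sum_{i_d,j_d=1}^n a_{i_1j_1\ldots i_dj_d}\,x^{(1)}_{i_1}x^{(1)}_{j_1}\cdots x^{(d)}_{i_d}x^{(d)}_{j_d}\\[4mm]
{\rm s.t.} & x=(x^{(1)},\ldots,x^{(d)})\in\Delta_n^d .
\end{array}
\end{equation}
The coefficient tensor is taken to be symmetric in each pair $(i_k,j_k)$, so it has $N=\binom{n+1}{2}^d$ independent entries. The case $d=1$ is standard quadratic programming, and the case $d=2$ is standard bi-quadratic programming \cite{BLQZ12}. The tensor is \emph{copositive} if $\pmin\geq0$. We write $\mathscr C$ for the cone of copositive tensors and $\pmax$ for the maximum of $p$ on $\Delta_n^d$.

Extending work of Bomze and De Klerk \cite{BK02}, Ling, He and Qi \cite{LHQ15} approximated $\mathscr C$ by the polyhedral cone $\mathscr C^{(r)}$ of those $p$ for which $p(x)\prod_{k}(\sum_i x^{(k)}_i)^r$ has non-negative coefficients. This gives the lower bound $p_{\mathscr C}^{(r)}=\max\{\lambda\mid p-\lambda\in\mathscr C^{(r)}\}$. An upper bound $p_\Delta^{(r)}$ is the minimum of $p$ over the feasible points with denominator $r+2$. The quality of these bounds is as follows.

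\begin{theorem}\label{Th0}
(i) {\rm\cite{BK02}} If $d=1$, then $p_\Delta^{(r)}-\pmin\leq\frac1{r+2}(\pmax-\pmin)$.

(ii) {\rm\cite[Theorem 4.3]{LHQ15}} For every $d$, both $\pmin-p_{\mathscr C}^{(r)}$ and $p_\Delta^{(r)}-\pmin$ are at most $\eps_r(\pmax-\pmin)$, where
$$
\eps_r:=\frac{1}{(r+1)^d}\sum_{j\ {\rm odd}}\binom dj(r+2)^{d-j}=\frac12\left[\Big(\frac{r+3}{r+1}\Big)^d-1\right].
$$
\end{theorem}

For each fixed $d$, this is a PTAS. Now let $n$ be fixed and let $d$ grow. We have
\begin{equation}\label{epsr}
e^{d/r}\leq1+2\eps_r\leq e^{2d/r}\qquad(r\geq3),
\end{equation}
and $\mathscr C^{(r)}$ is defined by $\binom{n+r+1}{n-1}^d$ inequalities. A fixed relative error thus calls for $r=\Theta(d)$ and for
$$
d^{(1+o(1))(n-1)d}=N^{\Theta(\log\log N)}
$$
inequalities. The scheme misses polynomial size only narrowly. Can better cones, or a different algorithm, remove the factor $\log\log N$?

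We show that linear and semidefinite cones cannot remove it, and that algorithms cannot either under a standard hypothesis. For every fixed $n\geq2$ we prove the following.
\begin{itemize}
\item For $3\leq r\leq d$, the smallest linear inner approximation of $\mathscr C$ with relative error $\eps_r$ has size $r^{(1/2+o(1))(n-1)d}$, where $o(1)\to0$ as $r\to\infty$, uniformly in $d$ (Theorem \ref{ThLP}). So the size of $\mathscr C^{(r)}$ can be reduced to about its square root, and no further.
\item For every fixed relative error, however large, semidefinite inner approximations of $\mathscr C$ have size $d^{\Omega(d)}$ (Theorem \ref{ThSDP}).
\item Under the gap exponential time hypothesis, a lower bound on $\pmin$ with fixed relative error takes time $d^{\Omega(d)}$ to compute. Even relative error $N^{o(1)}$ is then impossible in polynomial time (Theorem \ref{ThAlg}).
\end{itemize}

To our knowledge, no lower bound superpolynomial in $N$ was known for fixed $n$ in any of these three models. De Klerk, Laurent and Sun \cite{KLS15} showed that the order $1/r$ in Theorem \ref{Th0}(i) is tight, but this concerns the grid only and needs large $n$. Lower bounds for linear programs on the sphere \cite{Faw21,Gho26}, and the hardness of tensor norms of fixed order \cite{HM13}, also let the dimension of a block grow. There are strong lower bounds for semidefinite formulations of Boolean problems \cite{LRS15}, recently exponential ones \cite{BI26}. However, one Boolean variable per simplex gives only $2^d<N$ feasible points. To go beyond every power of $N$, each simplex must carry unboundedly many bits, although the objective is only quadratic in it. The two constructions that achieve this, Lemmas \ref{LemSphere} and \ref{LemStore}, are the main new ingredients. We combine the first with an averaging argument of the kind used by Fawzi \cite{Faw21}, and the second with a theorem of Lee, Raghavendra and Steurer \cite{LRS15}.

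We close with notation. Throughout, $n\geq2$ is fixed, $\nu=n-1$ and $[m]=\{1,\ldots,m\}$. The vectors $x^{(k)}$ are called \emph{blocks}. A scalar or vector polynomial is \emph{multi-quadratic} if it has degree at most two in each block. By homogenization, scalar multi-quadratic functions on $\Delta_n^d$ correspond one-to-one to the tensors in \eqref{StMQP}, and we denote this space by $\mathcal S_{n,d}$. We write $\|p\|=\max_{\Delta_n^d}|p|$, $|\cdot|$ for the Euclidean norm, and $A\bullet B={\rm tr}(AB)$ for symmetric matrices. Unless stated otherwise, $\E$ is the uniform average, and $c,C,C_1,\ldots$ are positive constants depending only on $n$.

\section{Preliminaries}\label{Sec2}

\begin{definition}\label{DefApprox}
A cone $\mathscr K\subseteq\mathscr C$ is a \emph{semidefinite approximation of size $S$} if
$$
\mathscr K=\{p\mid (p,u)\in W\ \text{and}\ \Lambda(p,u)\succeq0\ \text{for some}\ u\},
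$$
where $W$ is a linear subspace of some $\mathcal S_{n,d}\times\R^l$ and $\Lambda$ is a linear map from $W$ to the symmetric $S\times S$ matrices. It is a \emph{linear approximation} if all values of $\Lambda$ are diagonal. It has \emph{relative error $\eps$} if $p_{\mathscr K}:=\sup\{\lambda\mid p-\lambda\in\mathscr K\}$ satisfies
$$
\pmin-p_{\mathscr K}\leq\eps(\pmax-\pmin)\qquad\text{for all }p\in\mathcal S_{n,d}.
$$
\end{definition}

Equations and auxiliary variables are not counted in the size. The cone $\mathscr C^{(r)}$ is a linear approximation, and its analysis in \cite{LHQ15} is exact for even $r$.

\begin{example}\label{ExPolya}
Let $f(z)=8z_1z_2-(\sum_iz_i)^2$, whose range on $\Delta_n$ is $[-1,1]$. The coefficient of $z^\xi$ in $f(z)(\sum_iz_i)^r$, divided by that in $(\sum_iz_i)^{r+2}$, is $\frac{8\xi_1\xi_2}{(r+2)(r+1)}-1$. For even $r$ and $\xi_1=\xi_2=(r+2)/2$, this equals $\frac{r+3}{r+1}$. Hence $p=-\prod_kf(x^{(k)})$ has $\pmin=-1$, $\pmax=1$ and $p^{(r)}_{\mathscr C}\leq-1-2\eps_r$.
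\end{example}

Our bounds on size start from the factorization principle of \cite{Yan91,GPT13}, in the following form.

\begin{proposition}\label{PropFact}
Let $\mathscr K$ be a semidefinite approximation of size $S$ and relative error $\eps$, and put $R=2+2\eps$. Then there are positive semidefinite $S\times S$ matrices $A(p)$ and $B(x)$ such that
$$
R+p(x)=A(p)\bullet B(x)\qquad\text{whenever }\|p\|\leq1\text{ and }x\in\Delta_n^d.
$$
If $\mathscr K$ is linear, these matrices can be chosen diagonal.
\end{proposition}

\begin{proof}
For a non-constant $p$, there are $\lambda\leq\pmin$ and $\lambda'\leq-\pmax$ such that $p-\lambda$ and $-p-\lambda'$ lie in $\mathscr K$. Their sum is a positive constant, so $\mathscr K$ contains all positive constants. If $\|p\|\leq1$, then $p_{\mathscr K}\geq-1-2\eps>-R$, and therefore $R+p\in\mathscr K$.

Choose $w_0\in W$ such that $\Lambda(w_0)\succeq0$ has maximal rank. Its range $V$ contains the range of every positive semidefinite value of $\Lambda$. Replace $W$ by the subspace on which the range of $\Lambda(w)$ lies in $V$, and restrict the matrices to $V$. This does not change $\mathscr K$, and it makes $\Lambda(w_0)$ positive definite. In the linear case $V$ is a coordinate subspace, so the matrices stay diagonal.

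For each $x$, the functional $(p,u)\mapsto p(x)$ is non-negative wherever $\Lambda(p,u)\succeq0$. By conic duality \cite{R01}, it equals $\Lambda(p,u)\bullet B(x)$ for some $B(x)\succeq0$. In the linear case we keep only the diagonal of $B(x)$. Finally, let $A(p)$ be any positive semidefinite matrix of the form $\Lambda(R+p,u)$, and pad with zeros if necessary.
\end{proof}

Let $\Gamma_k=\{z\in\Delta_n\mid kz\in\mathbb N^n\}$, a set of at most $(k+1)^\nu$ points. The next estimate is a standard second-order grid argument; compare \cite{EZ64,KLSV17}.

\begin{proposition}\label{PropGrid}
Let $k\geq3n$ and $\theta=\exp(6n^2d/k^2)$.

(i) Every $p\in\mathcal S_{n,d}$ satisfies $\|p\|\leq\theta\max_{\Gamma_k^d}|p|$.

(ii) There is a linear approximation of size at most $2(k+1)^{\nu d}$ and relative error $(\theta-1)/2$.
\end{proposition}

\begin{proof}
(i) Let $f(x)=x^\top Qx$ on $\Delta_n$, with $Q$ symmetric. Evaluating $f$ at vertices and midpoints of edges gives $|Q_{ij}|\leq3\|f\|$. Let $x$ maximize $|f|$. Rounding each $kx_i$ up or down, we find $z\in\Gamma_k$ with $|z_i-x_i|\leq1/k$, and with $z_i=0$ whenever $x_i=0$. The derivative of $f$ at $x$ in the direction $z-x$ vanishes. Hence
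$$
|f(z)-f(x)|=|(z-x)^\top Q(z-x)|\leq3n^2k^{-2}\|f\|,
$$
and so $\|f\|\leq(1-3n^2/k^2)^{-1}|f(z)|\leq e^{6n^2/k^2}|f(z)|$. Apply this to each block in turn.

(ii) Let $\mathscr K$ consist of those $p$ for which some $u\in\R$ satisfies $\theta|p(z)-u|\leq u$ for all $z\in\Gamma_k^d$. By (i), such a $p$ has $\|p-u\|\leq u$, so $\mathscr K\subseteq\mathscr C$. For an arbitrary $p$, the choice $u=\theta(\pmax-\pmin)/2$ and $\lambda=(\pmax+\pmin)/2-u$ shows that $p-\lambda\in\mathscr K$. This gives the stated error.
\end{proof}

\section{Linear approximation of copositive tensor cones}\label{Sec3}

In this section we show that Proposition \ref{PropGrid}(ii) is essentially optimal. The hard instances are random linear combinations of the components of a multi-quadratic map into a Euclidean unit ball. We need its image to contain very many nearly orthogonal unit vectors. A non-constant polynomial map cannot send a whole simplex into the unit sphere. For a group of blocks, however, only $n$ dimensions need to be given up.

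\begin{lemma}\label{LemSphere}
Let $b\geq3$ and $\alpha=1/(2\nu b)$. There are a multi-quadratic map $\Phi:\Delta_n^b\to\R^{\nu b}$, a subspace $H$ of dimension $\nu(b-1)$ and a unit vector $y_0\in H$, such that $|\Phi|\leq1$ on $\Delta_n^b$ and the image of $\Phi$ contains the spherical cap
$$
Z=\{y\in H\mid |y|=1,\ |y-y_0|\leq\alpha\}.
$$
\end{lemma}

\begin{proof}
Identify $\Delta_n$ affinely with a regular simplex $T\subset\R^\nu$ that is centered at $0$ and has circumradius $1/(2b)$. Its inradius is $\alpha$. Let $H=\{y\in(\R^\nu)^b\mid\sum_iy^{(i)}=0\}$, and fix a unit vector $y_0\in H$. For $x\in T^b$, put $y=y_0+x$ and $s=\sum_ix^{(i)}=\sum_iy^{(i)}$, and define
$$
\Phi(x)=\tfrac12\big(3-|y|^2+|s|^2\big)\,y-|s|^2y_0 .
$$
Since $|s|^2-|y|^2=\sum_{i\neq j}\langle y^{(i)},y^{(j)}\rangle$ is affine in each block, $\Phi$ is multi-quadratic. If $y\in Z$, then $x=y-y_0$ lies in $T^b$ and has $s=0$, so $\Phi(x)=y$.

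It remains to bound $\Phi$. On $T^b$ we have $|x|\leq1/2$ and $|s|\leq1/2$, and thus $|y|\leq3/2$. The vector $\Psi=\frac12(3-|y|^2)y$ therefore satisfies
$$
|\Psi|\leq1,\qquad\langle\Psi,y_0-x\rangle=\tfrac12(3-|y|^2)(1-|x|^2)\geq\tfrac9{32}.
$$
As $\Phi=\Psi-\frac12|s|^2(y_0-x)$, we get
$$
|\Phi|^2\leq1-\tfrac9{32}|s|^2+\tfrac14|s|^4|y_0-x|^2\leq1-\tfrac9{32}|s|^2+\tfrac9{64}|s|^2\leq1,
$$
as required.
\end{proof}

\begin{lemma}\label{LemCode}
Let $3\leq b\leq d$ and $t>0$, and put $m=\lfloor d/b\rfloor$ and $h=\nu(b-1)-1$. There are a multi-quadratic map $F$ on $\Delta_n^d$ with $|F|\leq1$ and a finite set $Y$ of unit vectors in its image, such that $\langle v,v'\rangle\leq e^{-t}$ for distinct $v,v'\in Y$ and
$$
|Y|\geq\Big(\frac{m}{16\pi e\,\nu^2b^2\,t}\Big)^{hm/2}.
$$
\end{lemma}

\begin{proof}
Form $m$ disjoint groups $x_1,\ldots,x_m$ of $b$ blocks each, and let $F=\Phi(x_1)\otimes\cdots\otimes\Phi(x_m)$. For $u\in H\cap y_0^\perp$ with $|u|\leq\alpha/2$, the point $u+\sqrt{1-|u|^2}\,y_0$ lies in $Z$. So an orthogonal projection of $Z^m$ contains a cube of dimension $hm$ and side $\alpha/\sqrt h$.

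Take a maximal subset of this cube with mutual distances at least $\sqrt{2t}$. The balls of radius $\sqrt{2t}$ around its points cover the cube, and each has volume at most $(4\pi et/(hm))^{hm/2}$. Hence the subset has at least $(\alpha^2m/(4\pi et))^{hm/2}$ points. Lift them to $Z^m$, which does not decrease distances, and let $Y$ consist of the resulting tensors $y_1\otimes\cdots\otimes y_m$. Two distinct lifts give the inner product
$$
\prod_{j=1}^m\Big(1-\tfrac12|y_j-y'_j|^2\Big)\leq\exp\Big(-\tfrac12\sum_{j=1}^m|y_j-y_j'|^2\Big)\leq e^{-t},
$$
where we used that all factors are positive.
\end{proof}

The next lemma adapts the Gaussian width argument of \cite[Section 4]{Faw21}. Near orthogonality takes the place of hypercontractivity, which lets us keep the full size of $Y$ in the bound.

\begin{lemma}\label{LemAvg}
Let $F$, $Y$ and $t$ be as in Lemma \ref{LemCode}. If a linear approximation has size $S$ and relative error $\eps$, then
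$$
1\leq C_1(1+\eps)^2\,d\ln d\,\ln(2S)\Big(e^{-t}+\frac S{|Y|}\Big).
$$
\end{lemma}

\begin{proof}
Let $g$ be a vector of independent uniform signs, and put $p_g=\langle g,F\rangle$. For $k=\lceil3n\sqrt d\,\rceil$, Proposition \ref{PropGrid}(i) gives $\|p_g\|\leq2\max_{\Gamma_k^d}|p_g|$. Define $M>0$ by
$$
M^2=8\ln\big(24(k+1)^{\nu d}\big)=O(d\ln d).
$$
By Hoeffding's inequality and a union bound, the event $\Omega=\{g\mid\|p_g\|\leq M\}$ has probability at least $11/12$. Note that $\Omega=-\Omega$. For a unit vector $v$ we have $\E_g\langle g,v\rangle^2=1$ and $\E_g\langle g,v\rangle^4\leq3$. The Cauchy--Schwarz inequality then yields
\begin{equation}\label{half}
\E_g\big[\mathbf 1_\Omega(g)\langle g,v\rangle^2\big]\geq1-\sqrt{3/12}=\tfrac12 .
\end{equation}

Apply Proposition \ref{PropFact} to the polynomials $p_g/M$ with $g\in\Omega$, at one preimage of each $v\in Y$. After deleting zero terms and normalizing, we obtain
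\begin{equation}\label{rect}
\mathbf 1_\Omega(g)\Big(1+\frac{\langle g,v\rangle}{RM}\Big)=\sum_iw_i\,\varphi_i(g)\,\psi_i(v).
\end{equation}
Here there are at most $S$ terms, $w_i>0$, and $\varphi_i,\psi_i$ are non-negative functions of mean one. Averaging \eqref{rect} over $g$ gives $\sum_iw_i\psi_i(v)\leq1$, and averaging it over $v$ gives $\sum_iw_i\varphi_i(g)\leq2$. Consequently,
$$
w:=\sum_iw_i\leq1,\qquad\varphi_i\leq2/w_i,\qquad\psi_i\leq1/w_i .
$$

Put $\bar g_i=\E_g[\varphi_i(g)g]$ and $\bar v_i=\E_v[\psi_i(v)v]$. By Jensen's inequality,
$$
e^{|\bar g_i|^2}\leq\E_g\big[\varphi_i(g)e^{\langle g,\bar g_i\rangle}\big]\leq\frac2{w_i}\,e^{|\bar g_i|^2/2},
$$
so $|\bar g_i|^2\leq2\ln(2/w_i)$. We have $S\geq2$, because the functions $R+p$ in Proposition \ref{PropFact} are not all proportional. Concavity of the logarithm now gives
\begin{equation}\label{gside}
\sum_iw_i|\bar g_i|^2\leq2w\ln(2S/w)\leq2\ln(2S).
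\end{equation}
In $|\bar v_i|^2=\E_{v,v'}[\psi_i(v)\psi_i(v')\langle v,v'\rangle]$, the pairs with $v\neq v'$ contribute at most $e^{-t}$. The pairs with $v=v'$ contribute at most $1/(w_i|Y|)$. Thus
\begin{equation}\label{vside}
\sum_iw_i|\bar v_i|^2\leq e^{-t}+S/|Y| .
\end{equation}

Finally, multiply \eqref{rect} by $\langle g,v\rangle$ and average over $g$ and $v$. By \eqref{half} and the symmetry of $\Omega$, we get $1/(2RM)\leq\sum_iw_i\langle\bar g_i,\bar v_i\rangle$. The Cauchy--Schwarz inequality, \eqref{gside} and \eqref{vside} turn this into
$$
1\leq8R^2M^2\ln(2S)\big(e^{-t}+S/|Y|\big),
$$
which proves the lemma.
\end{proof}

We can now prove the first main result.

\begin{theorem}\label{ThLP}
Fix $n\geq2$, and let $S_{\rm lin}(d,\eps)$ be the least size of a linear approximation with relative error $\eps$. There are $c,C>0$ such that, for all integers $3\leq r\leq d$,
\begin{equation}\label{LPbound}
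\Big(\frac{c\sqrt r}{\ln^2r}\Big)^{(n-1)d}\leq S_{\rm lin}(d,\eps_r)\leq\big(C\sqrt r\big)^{(n-1)d}.
\end{equation}
Moreover, for every fixed $\eps>0$, one has $S_{\rm lin}(d,\eps)=d^{(1/2+o(1))(n-1)d}$ as $d\to\infty$.
\end{theorem}

\begin{proof}
Take $k=\lceil3n\sqrt r\,\rceil$ in Proposition \ref{PropGrid}(ii). Then $\theta\leq e^{d/r}\leq1+2\eps_r$ by \eqref{epsr}. This proves the upper bound, in fact for every $r\geq3$.

For the lower bound we may assume that $r$ exceeds any given constant, since smaller $r$ are covered by decreasing $c$. Let $S=S_{\rm lin}(d,\eps_r)$, and apply Lemma \ref{LemCode} with
$$
b=\lceil\ln r\rceil,\qquad t=\frac{9d\ln r}r .
$$
Suppose that $S\leq e^{-t}|Y|$. The upper bound gives $\ln(2S)=O(d\ln d)$. So Lemma \ref{LemAvg} and \eqref{epsr} imply $e^t\leq C_2d^4e^{4d/r}$. But $3\leq r\leq d$ implies $d\ln r/r\geq\ln d$, and hence $e^t\geq d^5e^{4d/r}$. This is a contradiction once $r>C_2$. Therefore $S>e^{-t}|Y|$.

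By Lemma \ref{LemCode}, $|Y|\geq\beta^{hm/2}$ with $\beta=c_1r/\ln^4r$. For large $r$ we have $1\leq\beta\leq r$, $b^2\leq d$ and $t\leq d$. It follows that
$$
hm\geq\nu(b-2)(d/b-1)\geq\nu d(1-3/b),\qquad\beta^{-3/b}\geq e^{-3}.
$$
Thus $S\geq e^{-d}(e^{-3}\beta)^{\nu d/2}$, which is the lower bound in \eqref{LPbound}.

For fixed $\eps$, inequality \eqref{epsr} gives $\eps_r\geq\eps$ when $r=\lfloor d/(1+2\eps)\rfloor$, and $\eps_r\leq\eps$ when $r=\lceil2d/\ln(1+2\eps)\rceil$. The last assertion follows from the lower bound at the first value and the upper bound at the second.
\end{proof}

Taking $r$ to be a large constant in \eqref{LPbound}, we see that linear approximations of size $N^{O(1)}$ cannot even have relative error $N^{o(1)}$.

\section{Semidefinite approximation of copositive tensor cones}\label{Sec4}

We next show that a point of $\Delta_n^b$ can store $\Omega(b\log b)$ bits, each of which can be read with small error by a bounded multi-quadratic polynomial. The logarithmic gain is reminiscent of coin weighing \cite{Lin64}. The data are placed in the Hadamard transform of the coordinates. A function that oscillates quickly in one transformed coordinate varies slowly in each original one, so its second-order Taylor expansion in each variable is accurate.

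\begin{lemma}\label{LemStore}
Let $\eta>0$, let $b$ be a power of two that is sufficiently large in terms of $\eta$, and let $2\leq q\leq b^{1/12}$ be an integer. There are multi-quadratic polynomials $\rho_{j,u}$ on $\Delta_n^b$, for $j\in[b]$ and $u\in[q]$, with the following properties.

(i) On $\Delta_n^b$, one has $\rho_{j,u}\geq0$ and $\sum_u\rho_{j,u}=1$ for every $j$.

(ii) For every word $w\in[q]^b$, there is $x\in\Delta_n^b$ with $\rho_{j,w_j}(x)\geq1-\eta$ for all $j\in[b]$.
\end{lemma}

\begin{proof}
We use only the coordinates $\tau_i=2x^{(i)}_1-1$, which range over $[-1,1]^b$. Let $\theta_u=(2u-1)\pi/(2q)$ and
$$
\phi_u(\theta)=(1-\cos\theta\cos\theta_u)\Big(\frac{\cos q\theta}{q(\cos\theta-\cos\theta_u)}\Big)^2 .
$$
These are the Hermite--Fej\'er basis polynomials for the Chebyshev nodes \cite{Fej16}, evaluated at $\cos\theta$. They are non-negative trigonometric polynomials of degree less than $2q$, they sum to one, and $\phi_u(\pm\theta_u)=1$. Write $\phi_u(\theta)=\sum_{|l|<2q}c_{u,l}e^{{\rm i}l\theta}$. Then $|c_{u,l}|\leq1$.

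Let $H$ be the symmetric $b\times b$ Sylvester--Hadamard matrix, so that $H_{ji}=\pm1$ and $H^2=bI$. Put $\kappa=\pi\sqrt{2\ln(4b)/b}$ and
$$
\tilde\rho_{j,u}(\tau)=\sum_{|l|<2q}c_{u,l}\prod_{i=1}^b\Big(1+{\rm i}\,l\kappa H_{ji}\tau_i-\tfrac12(l\kappa\tau_i)^2\Big).
$$
This polynomial is multi-quadratic. It is real, because the terms for $l$ and $-l$ are conjugate. Moreover $\sum_u\tilde\rho_{j,u}=1$, because $\sum_uc_{u,l}$ is one for $l=0$ and zero otherwise. The $i$-th factor differs from $e^{{\rm i}l\kappa H_{ji}\tau_i}$ by at most $(2q\kappa)^3/6$. Hence, on $[-1,1]^b$,
$$
\big|\tilde\rho_{j,u}(\tau)-\phi_u(\kappa(H\tau)_j)\big|\leq\delta:=4q\big(e^{b(2q\kappa)^3/6}-1\big).
$$
Since $q\leq b^{1/12}$, we have $q\delta=O(q^5b^{-1/2}\ln^{3/2}b)=O(b^{-1/12}\ln^{3/2}b)$, which is at most $\eta$ for large $b$. The polynomials $\rho_{j,u}=(\tilde\rho_{j,u}+\delta)/(1+q\delta)$ satisfy (i).

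For (ii), let $\vartheta_j=\pm\theta_{w_j}$ with independent uniform signs. By Hoeffding's inequality, each event $|(H\vartheta)_i|>\kappa b$ has probability at most $2e^{-\kappa^2b/(2\pi^2)}=1/(2b)$. So for some choice of signs, the point $\tau=H\vartheta/(\kappa b)$ lies in $[-1,1]^b$. It satisfies $\kappa H\tau=\vartheta$. Therefore $\tilde\rho_{j,w_j}(\tau)\geq1-\delta$, and $\rho_{j,w_j}(\tau)\geq1/(1+q\delta)\geq1-\eta$.
\end{proof}

We say that the point in (ii) \emph{stores} the word $w$.

A \emph{pseudo-density of degree $k$} is a function $D:\{\pm1\}^b\to\R$ such that $\E D=1$ and $\E[Df^2]\geq0$ for all polynomials $f$ of degree at most $k/2$. We use two known results. The first is the sum-of-squares lower bound for random systems of parity equations. The second is the case $\epsilon=1/2$ of the cited theorem.

\begin{theorem}\label{ThKnown}
(i) {\rm\cite{Gri01,Sch08}} For every $\delta>0$ there is $\gamma>0$ such that the following holds for all large $b$. There is an average $g$ of signed monomials $\pm\zeta_i\zeta_j\zeta_l$, each with three distinct indices, such that $g\leq\delta$ on $\{\pm1\}^b$, while $\E[Dg]=1$ for some pseudo-density $D$ of even degree $k$ with $\gamma b\leq k\leq b$.

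(ii) {\rm\cite[Theorem 3.1]{LRS15}} There is an absolute constant $c_0>0$ with the following property. Let $D$ be a pseudo-density of degree $k$ on $\{\pm1\}^b$, and let $L\geq2b$. Let $M(s,z)\in[1/3,1]$ be indexed by the tuples $s=(s_1<\cdots<s_b)$ in $[L]$ and by $z\in\{\pm1\}^L$, and write $z_s=(z_{s_1},\ldots,z_{s_b})$. Suppose that $\E_{s,z}[D(z_s)M(s,z)]<-1/2$, and that $M(s,z)=A_z\bullet B_s$ for positive semidefinite $S\times S$ matrices. Then
$$
S^2\geq\frac{c_0}{\|D\|_\infty^3}\Big(\frac{c_0L}{kb^2\|D\|_\infty\ln L}\Big)^{k/2}.
$$
\end{theorem}

\begin{theorem}\label{ThSDP}
Fix $n\geq2$. For every $\eps>0$ there is $c_\eps>0$ such that, for all sufficiently large $d$, every semidefinite approximation with relative error $\eps$ has size at least $d^{c_\eps d}$.
\end{theorem}

\begin{proof}
Let $S$ be the size of such an approximation, and let $R=2+2\eps$. Let $b$ be the largest power of two not exceeding $\sqrt d/3$, and put $m=\lfloor d/(3b)\rfloor$ and $q=\lfloor b^{1/12}\rfloor$. For large $d$,
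$$
m\geq3b,\qquad bm\geq d/4,\qquad q\geq d^{1/25}.
$$

We first prepare a Boolean polynomial. Take $g$, $D$, $k$ and $\gamma$ from Theorem \ref{ThKnown}(i) with $\delta=1/(9R)$. Since $g$ is odd, $|g|\leq\delta$. We may delete the Fourier terms of $D$ of degree above $k$. Testing $D$ on squares of sums and differences of two monomials shows that its remaining Fourier coefficients lie in $[-1,1]$. Thus $\|D\|_\infty\leq2^b$.

For a coloring $\chi:[b]\to[3]$, let $g_\chi$ be the sum of those terms of $g$ whose three indices have different colors. Then
$$
g_\chi(\zeta)=\E_{\sigma\in\{\pm1\}^3}\big[\sigma_1\sigma_2\sigma_3\,g(\sigma_{\chi(1)}\zeta_1,\ldots,\sigma_{\chi(b)}\zeta_b)\big],
$$
so $|g_\chi|\leq\delta$. The average of $g_\chi$ over all colorings is $2g/9$. We may therefore fix $\chi$ with $\E[Dg_\chi]\geq2/9$. The multilinear polynomial $f=9Rg_\chi$ satisfies
$$
|f|\leq1\ \text{ on }[-1,1]^b,\qquad\E[Df]\geq2R,
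$$
and the absolute values of its coefficients sum to at most $9R$.

Next we construct the instances of \eqref{StMQP}. Choose a maximal set of words $\omega_1,\ldots,\omega_L\in[q]^m$ that pairwise differ in more than $m/2$ positions. A Hamming ball of radius $m/2$ contains at most $2^mq^{m/2}$ words, so $L\geq(\sqrt q/2)^m\geq q^{m/3}$. For $u\in[q]^m$, let ${\rm dec}(u)\in[L]$ be the index of a nearest chosen word.

Form $3m$ disjoint groups of $b$ blocks, denoted by $x_{a,i}$ with $a\in[3]$ and $i\in[m]$. Use Lemma \ref{LemStore} with $\eta=2^{-8}$. For $z\in\{\pm1\}^L$, define
$$
\bar z_j(x)=\sum_{u\in[q]^m}z_{{\rm dec}(u)}\prod_{i=1}^m\rho_{j,u_i}(x_{\chi(j),i}),\qquad p_z(x)=-f\big(\bar z_1(x),\ldots,\bar z_b(x)\big).
$$
Each $\bar z_j$ is multi-quadratic and involves only the groups of color $\chi(j)$. Every monomial of $f$ has three different colors, so $p_z$ is multi-quadratic. By Lemma \ref{LemStore}(i), $|\bar z_j|\leq1$ on all of $\Delta_n^d$, and hence $\|p_z\|\leq1$.

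For $s=(s_1<\cdots<s_b)$, let $x(s)$ be a point at which each group $x_{a,i}$ stores the word formed by the $i$-th symbols of $\omega_{s_1},\ldots,\omega_{s_b}$. Then $\bar z_j(x(s))$ is the expectation of $z_{{\rm dec}(u)}$ for a random word $u$ with independent symbols. Each symbol differs from that of $\omega_{s_j}$ with probability at most $\eta$. We have ${\rm dec}(u)=s_j$ unless more than $m/4$ symbols differ, and this has probability at most $2^m\eta^{m/4}=2^{-m}$. Consequently,
$$
|\bar z_j(x(s))-z_{s_j}|\leq2^{1-m},\qquad|p_z(x(s))+f(z_s)|\leq54R\,2^{-m}.
$$

Now put $M(s,z)=(R+p_z(x(s)))/(R+1)$. Its entries lie in $[1/3,1]$, and Proposition \ref{PropFact} factors it by positive semidefinite $S\times S$ matrices. For large $d$,
$$
\E_{s,z}[D(z_s)M(s,z)]\leq\frac{R-2R+54R\,2^{b-m}}{R+1}<-\frac12 .
$$
So Theorem \ref{ThKnown}(ii) applies. Since $L\geq q^b$ and $q\to\infty$, the fraction in parentheses there is at least $L^{1/2}$, and the factor in front of it is at least $L^{-1}$. Thus
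$$
S^2\geq L^{k/4-1}\geq L^{k/5}\geq q^{\gamma bm/15}\geq d^{\gamma d/1500}
$$
for all large $d$.
\end{proof}

\section{Complexity of approximation}\label{Sec5}

We now allow arbitrary algorithms. Their input is the full tensor, with rational entries of $O(d)$ bits. We assume the \emph{gap exponential time hypothesis} (Gap-ETH) \cite{Din16,MR17} in its bounded-occurrence form, which is obtained by the expander replacement of \cite{PY91}.

\begin{quote}
There are $\gamma,\zeta\in(0,1)$ and $K\in\mathbb N$ with the following property. Consider formulas in $V$ variables whose clauses have at most three literals, on distinct variables, and in which each variable occurs in at most $K$ clauses. No algorithm with running time $O(2^{\zeta V})$ distinguishes satisfiable formulas from those in which every assignment violates at least $\gamma V$ clauses.
\end{quote}

In this section, constants may also depend on $\gamma$, $\zeta$ and $K$. Time lower bounds of the form $2^{\Omega(d\log d)}$ for combinatorial problems were studied in \cite{LMS18}. Here the logarithm comes from Lemma \ref{LemStore}. To amplify the gap without raising the degree in any block, we use the polynomial from Shearer's form of the local lemma \cite{She85}.

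\begin{lemma}\label{LemRed}
There are $r_0$ and $c_2>0$ with the following property. Let $r_0\leq r\leq d$. Let $b$ and $q$ be the largest powers of two with $b\leq\sqrt r$ and $q\leq b^{1/12}$. Given a formula as above with
\begin{equation}\label{Vd}
2V\leq d\log_2q\leq8V,
\end{equation}
one can compute in time $2^{O(d)}$, uniformly in $r$, a tensor with rational entries of $O(d)$ bits such that $\pmax\leq1$ and:

(i) $\pmin\leq1-\exp(c_2d/\sqrt r)$ if the formula is satisfiable;

(ii) $\pmin\geq-2$ if every assignment violates at least $\gamma V$ clauses.
\end{lemma}

\begin{proof}
Put $\ell=b\log_2q$ and $a=1/(12K\ell)$. Color the variables greedily with $2K+1$ colors, so that the variables of each clause have different colors. Split the color classes into batches of at most $\ell$ variables. For large $r_0$, this takes at most $V/\ell+2K+1\leq d/b$ batches. Assign a separate group of $b$ blocks to each batch, and regard the $\ell$ bits of a word in $[q]^b$ as truth values for that batch.

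Say that two clauses \emph{conflict} if they meet a common batch. A clause conflicts with at most $3K\ell$ others. For a set $U$ of clauses, let
$$
Q(U)=\sum_{J\subseteq U,\ J\text{ conflict-free}}(-a)^{|J|}.
$$
We claim that $Q(U)>0$ and that, for every clause $\sigma\in U$,
$$
(1-2a)\,Q(U\setminus\sigma)\leq Q(U)\leq(1-a)\,Q(U\setminus\sigma).
$$
We use induction on $|U|$, starting from $Q(\emptyset)=1$. Let $U'$ arise from $U\setminus\sigma$ by deleting the clauses that conflict with $\sigma$. Then $Q(U)=Q(U\setminus\sigma)-aQ(U')$. The induction hypothesis and $(1-2a)^{3K\ell}\geq1/2$ give $Q(U\setminus\sigma)\leq Q(U')\leq2Q(U\setminus\sigma)$. This proves the claim, and hence
\begin{equation}\label{shearer}
e^{-4a|U|}\leq Q(U)\leq e^{-a|U|}.
\end{equation}

Use Lemma \ref{LemStore} with $\eta=\gamma/(8K)$. Given $x\in\Delta_n^d$, draw all symbols of all groups independently, the $j$-th symbol of a group having the distribution $(\rho_{j,u})_{u\in[q]}$ evaluated at that group. This gives a random assignment. Let $U$ be its set of violated clauses, and let $P(x)$ be the expectation of $Q(U)$. Then $P>0$ and
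\begin{equation}\label{Pexp}
P(x)=\sum_{J\text{ conflict-free}}(-a)^{|J|}\Pr[\text{every literal of every clause in $J$ is false}].
\end{equation}
The literals in a conflict-free set belong to different batches. So each probability in \eqref{Pexp} is a product of multi-quadratic polynomials in different groups, and $P$ is multi-quadratic.

Put $\Theta=e^{-a\gamma V}$. In case (ii), inequality \eqref{shearer} gives $P\leq\Theta$ everywhere. In case (i), let every group of $x$ store its part of a satisfying assignment. Each variable then receives the wrong value with probability at most $\eta$, so $|U|$ has expectation at most $K\eta V$. By \eqref{shearer} and Jensen's inequality,
$$
P(x)\geq e^{-4aK\eta V}=\Theta^{1/2}.
$$
By \eqref{Vd}, we have $d/(96Kb)\leq aV\leq d$. Thus any $p$ with $\|p+P/\Theta\|\leq1$ has the required properties, with $c_2=\gamma/(192K)$.

It remains to compute such a $p$. A conflict-free set is determined by listing, for each batch, the clause that meets it, if any. So \eqref{Pexp} has at most $(1+K\ell)^{d/b}\leq2^d$ terms when $r_0$ is large. Each term is given by the explicit formulas of Lemma \ref{LemStore}, and has $2^{O(d)}$ coefficients of magnitude $2^{O(d)}$. Since $1/\Theta\leq e^d$, it suffices to compute with $O(d)$ bits of precision. This takes time $2^{O(d)}$.
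\end{proof}

\begin{theorem}\label{ThAlg}
Fix $n\geq2$ and assume Gap-ETH. There are $c>0$ and $r_1$ for which the following statements hold.

(i) For each fixed $\eps>0$, no algorithm with running time $O(d^{cd})$ always returns a number $\lambda$ with $0\leq\pmin-\lambda\leq\eps(\pmax-\pmin)$.

(ii) For each fixed $\eps\in(0,1)$, no algorithm with running time $O(d^{cd})$ always returns a point $x\in\Delta_n^d$ with $p(x)-\pmin\leq\eps(\pmax-\pmin)$.

(iii) For each fixed $r\geq r_1$, no algorithm with running time $O(r^{cd})$ achieves the guarantee in (i) with $\eps=\eps_r$ for all large $d$.
\end{theorem}

\begin{proof}
Take $r=d$ in (i) and (ii), and the given $r$ in (iii). For a formula with $V$ variables, let $d$ be the least integer with $d\log_2q\geq2V$, where $q$ depends on $r$ as in Lemma \ref{LemRed}. For large $V$, we have $r_0\leq r\leq d$ and \eqref{Vd} holds. Construct $p$ by Lemma \ref{LemRed}, and put $G=\exp(c_2d/\sqrt r)$.

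A number $\lambda$ as in (i) is at most $1-G$ for a satisfiable formula, and at least $-2-3\eps$ in the other case. It separates the two cases when $G>3+3\eps$. In (i), this holds for large $d$, because $G=e^{c_2\sqrt d}$. In (iii), it holds for large $d$ by \eqref{epsr}, provided that $c_2\sqrt{r_1}>2$.

A point $x$ as in (ii) satisfies $p(x)\leq(1-\eps)\pmin+\eps\pmax\leq1-(1-\eps)G$ for a satisfiable formula. In the other case $p(x)\geq-2$. So it also separates the two cases for large $d$.

For large $r$ we have $\log_2r\leq30\log_2q$. By \eqref{Vd}, the total running time is therefore
$$
2^{O(d)}+O(r^{cd})\leq2^{O(V/\log q)}+O(2^{240cV}),
$$
up to a fixed polynomial overhead for evaluating $p(x)$ in (ii). If $c$ is small and $r$ is large, this contradicts Gap-ETH.
\end{proof}

Polynomial time in the input size is $2^{O(d)}$. So, under Gap-ETH, parts (i) and (ii) exclude a PTAS for unbounded $d$, even over a product of segments. Part (iii) excludes lower bounds with relative error $N^{o(1)}$ in polynomial time. Conversely, by Theorem \ref{Th0}, a fixed level $r$ achieves relative error $N^\delta$ in polynomial time for any prescribed $\delta>0$.

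\section{Conclusions}

We determined how far the scheme of Ling, He and Qi can be improved when the simplices have fixed dimension and their number grows. For linear approximations with fixed relative error, the exponent of the size can be halved, and asymptotically no more. Semidefinite approximations, and under Gap-ETH all algorithms, can gain at most a constant factor in the exponent. We have not determined that factor in these last two models. The results concern $d\to\infty$, and they are consistent with the PTAS of \cite{LHQ15} for each fixed $d$.

\end{document}
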